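# Singular Sets of Proximal Mappings in Degenerate Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a composite function $f=g\circ F$ on $\mathbb R^n$, with $F$ of class $\mathcal C^2$ and $g$ convex and piecewise linear-quadratic, a constraint qualification of Mangasarian-Fromovitz type does not make the proximal mapping piecewise smooth. Under that qualification alone, the set where this mapping fails to be $\mathcal C^1$ is shown nonetheless to be the closure of a hypersurface, across which the Jacobian has a jump of rank one. Singular sets of $(n-1)$-dimensional measure zero are therefore removable. This holds globally for convex $f$, and locally for small proximal parameters when $f$ is only prox-bounded. It extends to continuous solution mappings of parameterized problems that are Lipschitz in a tilt parameter. For convex $f$ with $F$ of class $\mathcal C^\infty$, the closures of smooth hypersurfaces are exactly the sets that occur. A polyhedral $g$ forces the singular set also to separate the space, whereas a Euclidean norm in $g$ allows every closed, nowhere dense set to occur.

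## 1 Introduction

Second-order methods for minimizing an extended-real-valued function $f$ on $\mathbb R^n$ often work with the Moreau envelope and the proximal mapping,

$$e_\lambda(z):=\min_x\Big\{f(x)+\frac1{2\lambda}|x-z|^2\Big\},\qquad P_\lambda(z):=\operatorname*{argmin}_x\Big\{f(x)+\frac1{2\lambda}|x-z|^2\Big\}.$$

Under standard assumptions $\nabla e_\lambda(z)=\lambda^{-1}[z-P_\lambda(z)]$, so that Hessians of $e_\lambda$ correspond to Jacobians of $P_\lambda$. Poliquin and Rockafellar [11] studied these objects for $f=g\circ F$ with $F$ of class $\mathcal C^2$ and $g$ polyhedral, a format that covers nonlinear programming under the Mangasarian-Fromovitz condition. They determined when $P_\lambda$ is differentiable at a minimizer and when it is $\mathcal C^1$ around one.

Such results are tests to be applied at a given point. Our question concerns the shape of the *singular set*, which consists of the points having no neighborhood on which $P_\lambda$ is $\mathcal C^1$. Can it be a single point in the plane, or a curve in space? Which sets can it be?

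When the active gradients are independent, singularities come from changes in the active set, and one expects them to fill out hypersurfaces. The Mangasarian-Fromovitz condition, however, allows the gradients to lose rank along arbitrary closed sets. Then $P_\lambda$ need not be piecewise smooth, even for the maximum of two convex quadratic forms, and it would seem that a loss of rank could create a small singular set of its own. Just outside the format this does happen. For the convex function $(x_1^4+x_2^4)^{1/2}$, the Euclidean norm of a quadratic mapping, the origin is the only singular point of $P_\lambda$.

We show that it never happens when

- $F$ is of class $\mathcal C^2$,
- $g$ is proper, convex and piecewise linear-quadratic, and
- the basic constraint qualification holds.

*The singular set is then the closure of a hypersurface along which $P_\lambda$ has a fold*, meaning that the Jacobian has two different one-sided limits. In particular, if $P_\lambda$ is differentiable outside a set of $(n-1)$-dimensional measure zero, it is $\mathcal C^1$. These statements are global for convex $f$. For nonconvex, prox-bounded $f$ they are local and require $\lambda$ to be small.

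The argument applies to solution mappings of parameterized problems, provided they are continuous and depend in a Lipschitz way on a tilt parameter. That framework is set up in Section 2. Section 3 contains the main step, which is that a constant rank property, although not assumed, comes into force at a dense set of *singular* points. The theorem on folds is derived in Section 4, for derivatives of any order allowed by the data.

Section 5 takes up the converse. For convex $f$ with $F$ of class $\mathcal C^\infty$, the closures of smooth hypersurfaces are exactly the possible singular sets. Polyhedral $g$ imposes a further, topological restriction. On the other hand, every closed, nowhere dense set becomes possible once $g$ may involve the Euclidean norm in the plane.

The closest precedent is the theorem of Rockafellar [14] that a piecewise smooth function of two or more variables cannot have an isolated point of nonsmoothness. Our Lemma 4.2 is a refinement in the same spirit. To apply that theorem one must know piecewise smoothness, which was established under constant rank assumptions by Pang and Ralph [10] for projections, by Ralph and Dempe [12] for parametric programs, and by Sun and Han [17] and Mifflin, Qi and Sun [8] for proximal mappings. We borrow from those papers the device of attaching an implicit function to each independent set of active gradients, but we make no rank assumption.

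Hang and Sarabi [4], [5] characterize continuous differentiability of $P_\lambda$ by a relative interior condition, under nondegeneracy. Jongen, Jonker and Twilt [6] classify the singularities of one-parameter programs with generic data. Under semismoothness, strict differentiability is known to hold almost everywhere; see [3, Thm. 2.16]. That bounds the exceptional points from above, whereas the bound here is from below. Evidence that degenerate problems are common in applications is given in [18].

## 2 Solution mappings and their singular sets

Fix $r\in\{1,2,\dots,\infty\}$. Our data consist of a $\mathcal C^{r+1}$ mapping $F:\mathbb R^d\times\mathbb R^n\to\mathbb R^m$, a $\mathcal C^r$ mapping $\Phi:\mathbb R^d\times\mathbb R^n\to\mathbb R^n$, and a proper, convex, piecewise linear-quadratic function $g$ on $\mathbb R^m$. The last condition means that $D=\operatorname{dom}g$ is a finite union of polyhedral sets, on each of which $g$ is a polynomial of degree at most 2. We write $w=(p,x)$ and $f(w)=g(F(w))$, and consider the generalized equation

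$$z\in T(p,x):=\Phi(p,x)+\partial_xf(p,x).$$

For $\Phi=0$ this is the first-order condition for minimizing $f(p,x)-\langle z,x\rangle$ in $x$, and $z$ is accordingly called the *tilt* parameter. The other parameter $p$ may be absent ($d=0$). The constraint qualification at $w\in\operatorname{dom}f$ is that

$$y\in N_D(F(w)),\quad \nabla_xF(w)^Ty=0\quad\Longrightarrow\quad y=0.\tag{CQ}$$

It persists at nearby points of $\operatorname{dom}f$, and it yields $\partial_xf(w)=\nabla_xF(w)^T\partial g(F(w))$; see [15, Chap. 10].

**Definition 2.1.** *A continuous mapping $s$ from an open set $O\subset\mathbb R^d\times\mathbb R^n$ into $\mathbb R^n$ is a stable solution mapping if*

(a) *there is an open set $X\subset\mathbb R^n$ such that, for each $(p,z)\in O$, $s(p,z)$ is the unique $x\in X$ with $z\in T(p,x)$;*

(b) *(CQ) holds at $(p,s(p,z))$ for each $(p,z)\in O$;*

(c) *each point of $O$ has a neighborhood on which $|s(p,z')-s(p,z)|\le L|z'-z|$ for some constant $L$.*

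*Its singular set $S^r=S^r(s)$ consists of the points of $O$ having no neighborhood on which $s$ is $\mathcal C^r$.*

Under (CQ), solutions that are fully stable in the Hölder sense of [9] fit this definition. In nonlinear programming the usual sufficient condition is the Mangasarian-Fromovitz condition together with the strong second-order condition for every multiplier vector; cf. [7] and [2, Sec. 5.1].

We call a continuous mapping *piecewise $\mathcal C^r$* near a point if, on some neighborhood, its values are selected from those of finitely many $\mathcal C^r$ mappings. A *hypersurface* is an embedded submanifold of codimension one, not necessarily closed or connected.

**Example 2.2.** *Take $d=0$ and $\Phi(x)=x$, and replace $g$ by $\lambda g$. If $f$ is convex and satisfies (CQ) throughout its domain, then $P_\lambda$ is a stable solution mapping on $\mathbb R^n$ for every $\lambda>0$. If $f$ is merely prox-bounded (bounded below by a quadratic function), (CQ) holds at $\bar x$, and $\bar v\in\partial f(\bar x)$, then for small $\lambda>0$ it is one on a neighborhood of $\bar x+\lambda\bar v$.*

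**Detail.** The convex case is classical. In the other case apply [15, Props. 13.32 and 13.37] to $f-\langle\bar v,\cdot\rangle$. Near $\bar x+\lambda\bar v$ this makes $P_\lambda$ single-valued, Lipschitz continuous, and equal to the resolvent of an $f$-attentive localization of $\partial f$ around $(\bar x,\bar v)$. Since $f$ is continuous relative to its domain, that localization captures all solutions of $z\in x+\lambda\partial f(x)$ with $(x,z)$ near $(\bar x,\bar x+\lambda\bar v)$. □

The next two examples show that the mappings in question go beyond piecewise smoothness.

**Example 2.3.** *For $f(x)=\frac12\max\{x_1^2+x_2^2,\,x_3^2\}$, the mapping $P_1$ is not piecewise $\mathcal C^1$ near the origin.*

**Detail.** With $t=(z_1^2+z_2^2)^{1/2}$ one has

$$P_1(z)=\begin{cases}(z_1/2,\,z_2/2,\,z_3)&\text{if }|z_3|\le t/2,\\ \frac13(t+|z_3|)\,(z_1/t,\,z_2/t,\,\operatorname{sgn}z_3)&\text{if }t/2<|z_3|<2t,\\ (z_1,\,z_2,\,z_3/2)&\text{if }|z_3|\ge2t.\end{cases}$$

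In the middle region the kernel of $\nabla P_1(z)$ is spanned by $(z_1/t,z_2/t,-\operatorname{sgn}z_3)$. By homogeneity, these Jacobians have infinitely many cluster points as $z\to0$, which a piecewise $\mathcal C^1$ mapping does not allow. The singular set is the union of the cones $|z_3|=t/2$ and $|z_3|=2t$. □

**Example 2.4.** *For $p,z\in\mathbb R^2$, let $s(p,z)$ minimize $|\langle p,x\rangle|+\frac12|x-z|^2$ in $x$. Then $s$ is a stable solution mapping on $\mathbb R^4$, but it is not Lipschitz continuous around any point with $p=0$.*

**Detail.** We have $s(0,z)=z$, and otherwise $s(p,z)=z-yp$, where $y$ is the point of $[-1,1]$ nearest to $\langle z,p\rangle/|p|^2$. Thus $s$ is continuous, and it is nonexpansive in $z$. For $z\ne0$ take $p\perp z$ with $|p|=t$, and let $p'=p+t^2z/|z|^2$. As $t\searrow0$, $|p'-p|$ is of order $t^2$, while $|s(p',z)-s(p,z)|/t\to1$. The point $(0,0)$ is a limit of such points $(0,z)$. □

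The structure of $g$ will enter Sections 3 and 4 only through the following description of $T$.

**Proposition 2.5.** *There are a finite index set $I$ and, for $i\in I$, numbers $\varepsilon_i\in\{0,1\}$, $\mathcal C^{r+1}$ functions $h_i$ and closed sets $A_i\subset\operatorname{dom}f$, with $h_i=\varepsilon_if$ on $A_i$, for which the following holds. Let $I(w):=\{i\mid w\in A_i\}$ and, for $J\subset I$,*

$$T_J(w):=\Big\{\Phi(w)+\sum_{i\in J}y_i\nabla_xh_i(w)\;\Big|\;y_i\ge0,\ \sum_{i\in J}\varepsilon_iy_i=1\Big\}.$$

*Then $T(w)=T_{I(w)}(w)$ wherever (CQ) holds. Moreover, if $w^\nu$ tends to a point where (CQ) holds and the vectors $z^\nu\in T(w^\nu)$ are bounded, the coefficients $y_i^\nu$ representing them can be chosen bounded.*

**Proof.** The function $g$ is lower semicontinuous and $D$ is polyhedral [15, Prop. 10.21], say $D=\{u\mid\langle c_l,u\rangle\le\beta_l\text{ for all }l\}$. Let $g$ equal the polynomial $q_j$ on the polyhedral set $D_j$. The sets $D_j$ having the same dimension as $D$ already cover $D$, so we discard the others.

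For a closed, proper, convex function whose domain has interior, the subgradient set is the closed convex hull of the limits of nearby gradients plus the normal cone to the domain [13, Thm. 25.6]. Applying this within the affine hull of $D$, we get

$$\partial g(u)=\operatorname{co}\{\nabla q_j(u)\mid u\in D_j\}+N_D(u),$$

where $N_D(u)$ is generated by the $c_l$ with $\langle c_l,u\rangle=\beta_l$. Take $h_j=q_j\circ F$, $\varepsilon_j=1$, $A_j=F^{-1}(D_j)$, and take $h_l=\langle c_l,F\rangle-\beta_l$, $\varepsilon_l=0$, $A_l=\{w\in\operatorname{dom}f\mid h_l(w)=0\}$. The chain rule then gives the formula for $T(w)$.

In a representation of $z^\nu$, the coefficients with $\varepsilon_i=1$ lie in $[0,1]$. The others make up a vector $\eta^\nu\in N_D(F(w^\nu))$ for which $\nabla_xF(w^\nu)^T\eta^\nu$ is bounded. If $|\eta^\nu|\to\infty$ along a subsequence, a cluster point of $\eta^\nu/|\eta^\nu|$ would violate (CQ). So $\eta^\nu$ is bounded. By Carathéodory's theorem it is a nonnegative combination of linearly independent vectors among the active $c_l$, and the coefficients in such combinations are bounded. □

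## 3 Boundary subgradients and piecewise smoothness

Throughout this section $s$ is a stable solution mapping on $O$. To a point $\omega=(p,z)\in O$ we attach $w=(p,s(\omega))$, and likewise $\bar w$ to $\bar\omega$, $w'$ to $\omega'$, and so on. Put

$$a_i(w):=(\nabla_xh_i(w),\varepsilon_i)\in\mathbb R^{n+1},\qquad \rho_J(w):=\operatorname{rank}\{a_i(w)\mid i\in J\}.$$

When $T_J(w)$ is nonempty, it is a polyhedral set of dimension $\rho_J(w)-1$. The functions $\rho_J$ are lower semicontinuous, and $I(w')\subset I(w)$ for all $w'$ near $w$. We let

$$k(\omega):=\dim T(w),\qquad B:=\{\omega\in O\mid z\notin\operatorname{ri}T(w)\}.$$

Two facts will be used repeatedly. First, by the uniqueness in Definition 2.1(a),

$$z'\in T(w),\quad(p,z')\in O\quad\Longrightarrow\quad s(p,z')=s(p,z).\tag{3.1}$$

Second, each $\bar\omega\in O$ has a neighborhood on which, for some $K>0$,

$$\operatorname{dist}\big(z',T_{I(w')}(w)\big)\le K|w'-w|\quad\text{for all }\omega,\omega'.\tag{3.2}$$

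To see this, represent $z'\in T(w')$ with bounded coefficients and use the same coefficients at $w$, recalling that $\Phi$ and $\nabla_xh_i$ are Lipschitz continuous on bounded sets.

**Lemma 3.1.** *Let $\omega$ belong to the interior of a neighborhood on which (3.2) holds, and let $C$ be the tangent cone to $T(w)$ at $z$. If the limit $\Delta(e)=\lim_{t\searrow0}[s(p,z+te)-s(p,z)]/t$ exists, then*

$$\operatorname{dist}(e,C)\le K|\Delta(e)|,\qquad\text{and}\qquad\Delta(e)=0\iff e\in C.$$

*In particular, if $s$ is differentiable at $\omega$, then $\omega\notin B$, the matrix $\nabla_zs(\omega)$ has rank $n-k(\omega)$, and its nonzero singular values are at least $1/K$.*

**Proof.** The polyhedral set $T(w)$ agrees with $z+C$ near $z$. Hence $\Delta(e)=0$ for $e\in C$, by (3.1). For $\omega'=(p,z+te)$ with $t>0$ small we have $T_{I(w')}(w)\subset T(w)$, so (3.2) gives

$$t\operatorname{dist}(e,C)\le K|s(p,z+te)-s(p,z)|.$$

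This proves the first assertions. Under differentiability they say that $C$ is the kernel of $\nabla_zs(\omega)$. Then $C$ is a subspace, so $z\in\operatorname{ri}T(w)$ and $\dim C=k(\omega)$. The bound on singular values is the inequality for $e\perp C$. □

For $J\subset I$, let $E_J$ be the set of $\omega\in O$ such that $J\subset I(w)$, the vectors $a_i(w)$ for $i\in J$ are linearly independent, and their span contains $(z-\Phi(w),1)$. This set is closed relative to any region in which the independence holds.

**Lemma 3.2.** *Suppose that $\bar\omega\in O\cap\operatorname{cl}\operatorname{int}E_J$ and that the vectors $a_i(\bar w)$, $i\in J$, are linearly independent. Then there is a $\mathcal C^r$ mapping $s_J$ on a neighborhood of $\bar\omega$ which agrees there with $s$ on $E_J$. It is analytic if $F$ and $\Phi$ are.*

**Proof.** Since $E_J\ne\emptyset$, there is $i_0\in J$ with $\varepsilon_{i_0}=1$. Consider the square system

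$$\Phi(p,x)+\sum_{i\in J}y_i\nabla_xh_i(p,x)=z,\qquad\sum_{i\in J}\varepsilon_iy_i=1,\qquad h_i(p,x)-\varepsilon_i\alpha=0\ \ (i\in J)$$

in the unknown $\sigma=(x,y,\alpha)$, and abbreviate it by $\Psi(p,\sigma)=(z,1,0)$. For $\omega$ near $\bar\omega$ let $\sigma(\omega)=(s(\omega),y(\omega),h_{i_0}(w))$, where $y(\omega)$ is the least squares solution of $\sum_Jy_ia_i(w)=(z-\Phi(w),1)$. The mapping $\sigma$ is continuous, and by Definition 2.1(c) it is Lipschitz in $z$ with a locally uniform constant $L'$. It solves the system on $E_J$, and $\bar\omega\in E_J$.

Let $M(\omega)=\nabla_\sigma\Psi(p,\sigma(\omega))$. For $\omega\in\operatorname{int}E_J$ near $\bar\omega$ and $e\in\mathbb R^n$, the quotients $[\sigma(p,z+te)-\sigma(p,z)]/t$ have a cluster point $\eta$ as $t\searrow0$. It satisfies

$$M(\omega)\eta=(e,0,0),\qquad|\eta|\le L'|e|.$$

Letting $\omega\to\bar\omega$, we find that the range of $M(\bar\omega)$ contains every vector $(e,0,0)$. The last $1+|J|$ rows of $M(\bar\omega)$ are $(0,(\varepsilon_i)_{i\in J},0)$ and $(\nabla_xh_i(\bar w),0,-\varepsilon_i)$ for $i\in J$, and they are linearly independent. Hence $M(\bar\omega)$ is surjective, and therefore nonsingular.

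The implicit function theorem now furnishes a locally unique solution of the system, of the class claimed. By continuity it agrees with $\sigma$ on $E_J$ near $\bar\omega$. □

The main step comes next. Its idea is that a polyhedral set $T(w)$ can collapse to a lower dimension in the limit only if its relative boundary comes close. It is therefore enough to have constant rank along a set containing $B$, and that can be arranged by choosing the base point well.

**Theorem 3.3.** *Let $s$ be a stable solution mapping on $O$, let $U\subset O$ be open, and let $Z$ be any nonempty set with $B\cap U\subset Z\subset U$. Then $s$ is piecewise $\mathcal C^r$ near some point of $Z$. The pieces can be taken analytic if $F$ and $\Phi$ are analytic.*

**Proof.** Among the points of $Z$ for which $|I(w)|$ is least, choose $\bar\omega$ so that $\rho_{I(\bar w)}(\bar w)$ is greatest. Take an open ball $W\subset U$ around $\bar\omega$ on which (3.2) holds, $I(w)\subset I(\bar w)$, and every family of the $a_i$ that is independent at $\bar w$ remains independent at $w$. We claim that

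$$\rho_{I(w)}(w)=\rho_{I(w)}(\bar w)\quad\text{for all }\omega\text{ near }\bar\omega.\tag{3.3}$$

The inequality $\ge$ holds throughout $W$. For $\omega\in Z\cap W$ the choice of $\bar\omega$ gives first $I(w)=I(\bar w)$ and then equality.

Suppose equality fails along a sequence $\omega^\nu\to\bar\omega$ in $W$. We may assume that $I(w^\nu)=J$ and $\dim T(w^\nu)=\kappa$ for fixed $J$ and $\kappa$, so that

$$\rho_J(\bar w)<\kappa+1.$$

No relative boundary point $z'$ of $T(w^\nu)$ can have $(p^\nu,z')\in W$. Indeed, by (3.1) the point attached to $(p^\nu,z')$ would again be $w^\nu$. Then $(p^\nu,z')$ would lie in $B\cap W\subset Z$, and equality would hold at $w^\nu$.

Let $V^\nu$ be the $\kappa$-dimensional subspace parallel to $T(w^\nu)$. It follows that, for some $\delta>0$ and all large $\nu$,

$$z^\nu+e\in T(w^\nu)\ \text{ and }\ (p^\nu,z^\nu+e)\in W\qquad\text{whenever }e\in V^\nu,\ |e|<\delta.$$

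Passing to a subsequence, we have $V^\nu\to V$ with $\dim V=\kappa$. Given $e\in V$ with $|e|<\delta$, choose $e^\nu\in V^\nu$ with $e^\nu\to e$. By (3.1) and (3.2),

$$\operatorname{dist}\big(z^\nu+e^\nu,T_J(\bar w)\big)\le K|w^\nu-\bar w|\to0.$$

Thus $\bar z+e\in T_J(\bar w)$ for all such $e$. Then $\dim T_J(\bar w)\ge\kappa$, that is, $\rho_J(\bar w)\ge\kappa+1$. This contradiction proves (3.3).

Shrink $W$ so that (3.3) holds on it. For $\omega\in W$, choose a maximal $J\subset I(w)$ for which the vectors $a_i(\bar w)$, $i\in J$, are independent. The vectors $a_i(w)$, $i\in J$, are then independent too, and by (3.3) they span all the $a_i(w)$ with $i\in I(w)$. Hence $\omega\in E_J$.

So $W$ is covered by finitely many relatively closed sets $E_J\cap W$, with $J$ independent at $\bar w$. It is then covered by the closures of their interiors. Near $\bar\omega$ only those closures containing $\bar\omega$ are needed, and on each of them $s$ agrees with the mapping $s_J$ of Lemma 3.2. □

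## 4 Folds and removable singularities

The notation $S^r(\varphi)$ will be used for any continuous mapping $\varphi$ on an open subset of a Euclidean space.

**Definition 4.1.** *A point $\bar\omega$ is a fold point of $S^r(\varphi)$ if there are an integer $j$ with $1\le j\le r$, an open neighborhood $W$ of $\bar\omega$, and a $\mathcal C^1$ function $\gamma$ on $W$ with $\gamma(\bar\omega)=0$ and $\nabla\gamma\ne0$, such that for $H=\{\gamma=0\}$:*

(a) *$\varphi$ is $\mathcal C^{j-1}$ on $W$ and $\mathcal C^r$ on $W\setminus H$;*

(b) *at each $c\in H$, the derivative $\nabla^j\varphi$ has limits $G_+(c)$ and $G_-(c)$ from the sides $\{\gamma>0\}$ and $\{\gamma<0\}$, and $G_+(c)\ne G_-(c)$.*

In this situation $S^r(\varphi)\cap W=H$, and every point of $H$ is a fold point. The fold points thus form a $\mathcal C^1$ hypersurface which is relatively open in $S^r(\varphi)$.

When $r=1$, the mapping $\varphi$ is Lipschitz continuous near each $c\in H$. By the mean value theorem, its one-sided derivative at $c$ in the direction $e$ is

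$$G_\pm(c)e\quad\text{when}\quad\pm\langle\nabla\gamma(c),e\rangle>0,\tag{4.1}$$

and Lipschitz continuity extends both formulas to tangent directions. It follows that $G_+(c)-G_-(c)$ has rank one, and that $\varphi$ is not differentiable at $c$.

**Lemma 4.2.** *If $\varphi$ is piecewise $\mathcal C^r$ near a point of $S^r(\varphi)$, every neighborhood of that point contains a fold point. If the pieces are $\mathcal C^\infty$, it contains one for which $\gamma$ is $\mathcal C^\infty$.*

**Proof.** We work in a small open neighborhood on which $\varphi$ is selected from $\varphi_1,\dots,\varphi_q$, and write $S=S^r(\varphi)$. The closed sets $C_i=\operatorname{cl}\operatorname{int}\{\varphi=\varphi_i\}$ cover this neighborhood. Let $E(\omega)=\{i\mid\omega\in C_i\}$, the essentially active indices in the sense of [16]. Then $E(\omega')\subset E(\omega)$ for $\omega'$ near $\omega$.

For finite $j\le r$ we have the following criterion: *$\varphi$ is $\mathcal C^j$ on an open set $U$ if and only if, at each $\omega\in U$, the $\varphi_i$ with $i\in E(\omega)$ have the same derivatives of orders up to $j$.* Necessity follows by continuity from the interiors of the sets $\{\varphi=\varphi_i\}$.

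For sufficiency, let $\psi_l(\omega)$ be the common value of the derivatives of order $l\le j$. It is continuous on each $C_i\cap U$, hence on $U$. For $\omega'$ near $\omega$ and $i\in E(\omega')\subset E(\omega)$, the increment of $\psi_{l-1}$ from $\omega$ to $\omega'$ is that of $\nabla^{l-1}\varphi_i$. Therefore $\nabla\psi_{l-1}=\psi_l$, and the criterion is proved.

Choose a point of $S$ at which $|E(\omega)|$ is least, and call its index set $E$. On some open neighborhood $U$ of that point we have $E(\omega)\subset E$, and hence $E(\omega)=E$ on $S\cap U$. By the criterion, there is a least $j$, with $1\le j\le r$, such that

$$\nabla^j\varphi_i(b)\ne\nabla^j\varphi_{i'}(b)\quad\text{for some }b\in S\cap U\text{ and }i,i'\in E,$$

and $\varphi$ is $\mathcal C^{j-1}$ on $U$. Let $\gamma$ be a component of $\nabla^{j-1}(\varphi_i-\varphi_{i'})$ with $\nabla\gamma(b)\ne0$. Since $j$ is least, $\gamma$ vanishes on $S\cap U$. Thus condition (a) of Definition 4.1 holds on a neighborhood $W$ of $b$.

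Consider $c\in H=W\cap\{\gamma=0\}$. It has arbitrarily small neighborhoods whose intersections with $\{\gamma>0\}$ are connected. On these intersections $\nabla^j\varphi$ is continuous, and its values lie arbitrarily near the finite set $\{\nabla^j\varphi_l(c)\mid l=1,\dots,q\}$. Hence the limit $G_+(c)$ exists, and likewise $G_-(c)$. Being limits that exist at every point of $H$, both depend continuously on $c$.

Because $b\in C_i\cap C_{i'}$, the distinct values $\nabla^j\varphi_i(b)$ and $\nabla^j\varphi_{i'}(b)$ are both limits of $\nabla^j\varphi$ along points outside $H$. So $G_+(b)\ne G_-(b)$, and condition (b) holds after $W$ is shrunk. □

**Theorem 4.3.** *Let $s$ be a stable solution mapping on $O$, with $F$ of class $\mathcal C^{r+1}$, $\Phi$ of class $\mathcal C^r$, and $g$ proper, convex and piecewise linear-quadratic. Then $S^r$ is the closure in $O$ of its set of fold points. In particular, $S^r$ is either empty or the closure of a $\mathcal C^1$ hypersurface, and it is nowhere dense. If $F$ and $\Phi$ are $\mathcal C^\infty$, then each of the sets $S^1,S^2,\dots,S^\infty$ is either empty or the closure in $O$ of a $\mathcal C^\infty$ hypersurface.*

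**Proof.** Let $U\subset O$ be an open set that meets $S^r$. By Lemma 3.1 we have $B\subset S^r$, so Theorem 3.3 applies to $Z=S^r\cap U$. It gives a point of $S^r\cap U$ near which $s$ is piecewise $\mathcal C^r$, and Lemma 4.2 then gives a fold point in $U$. The fold points are therefore dense in $S^r$. Near each of them $S^r$ is a hypersurface, so $S^r$ has no interior.

For $\mathcal C^\infty$ data, Theorem 3.3 supplies $\mathcal C^\infty$ pieces for the same choice of $Z$. The points near which $S^r$ is a $\mathcal C^\infty$ hypersurface are then dense in $S^r$. □

Below, a set in $\mathbb R^{d+n}$ is called *negligible* if its $(d+n-1)$-dimensional Hausdorff measure is zero.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, the following hold.*

(a) *Either $s$ is $\mathcal C^1$ on $O$, or there is a nonempty $\mathcal C^1$ hypersurface in $O$ at no point of which $s$ is differentiable. In particular, $s$ is $\mathcal C^1$ if it is differentiable outside a negligible set.*

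(b) *If $s$ is $\mathcal C^r$ outside a relatively closed, negligible subset of $O$, it is $\mathcal C^r$ on $O$.*

(c) *If $F$ and $\Phi$ are analytic, statement (b) holds with "analytic" in place of $\mathcal C^r$.*

**Proof.** A nonempty $\mathcal C^1$ hypersurface is not negligible. Thus (a) follows from the case $r=1$ of the theorem together with (4.1), and (b) follows directly.

In (c), $s$ is $\mathcal C^\infty$ by (b), so $B=\emptyset$. For any $\bar\omega\in O$, Theorem 3.3 with $Z=\{\bar\omega\}$ represents $s$ near $\bar\omega$ by analytic pieces. Those that are essentially active at $\bar\omega$ all have the Taylor series of $s$ there, so they coincide near $\bar\omega$. □

In the situations of Example 2.2, part (a) says that $e_\lambda$ is $\mathcal C^2$ on any open subset of $O$ in which it is twice differentiable outside a negligible set. The exceptional set does not have to be closed, and no continuity of the Hessian is presupposed.

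**Corollary 4.5.** *In Theorem 4.3, suppose also that $F$, $\Phi$, $O$ and $X$ are semialgebraic. Then the points of $S^1$ that are not fold points form a set of codimension at least two. Away from this set, $s$ is locally Lipschitz continuous in $(p,z)$ jointly.*

**Proof.** The mapping $s$, the set $S^1$ and the set $H$ of its fold points are described by first-order formulas, so they are semialgebraic. By the theorem, $S^1\setminus H\subset(\operatorname{cl}H)\setminus H$. If $H$ is nonempty, the latter set has smaller dimension than $H$ [1, Prop. 2.8.13]. Lipschitz continuity near fold points was noted after Definition 4.1. □

Example 2.4 shows that codimension two can occur here. It also shows that the tilt parameter cannot be dispensed with in Theorem 4.3. If we tie $z$ to $p$ by $z=(p_1,0)$, the minimizer becomes

$$p\mapsto(p_1,0)-p_1^2\,p/|p|^2,$$

which has an isolated singularity at $p=0$. Nor can Definition 2.1(c) be dropped, as is seen from the inverse of $\Phi(x)=|x|^2x$ on $\mathbb R^2$.

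On the other hand, the conclusions of Proposition 2.5 also hold for any finite convex function $f$ that is a continuous selection of finitely many $\mathcal C^{r+1}$ functions $h_i$. One takes $\varepsilon_i=1$ and $A_i=\operatorname{cl}\operatorname{int}\{f=h_i\}$; see [16, Prop. 4.3.1]. Theorem 4.3 and Corollary 4.4(a),(b) therefore cover the proximal mappings studied in [8], without the qualification imposed there.

## 5 Proximal mappings with prescribed singularities

We now show that Theorem 4.3 says everything there is to say about the singular set in the piecewise linear-quadratic format with $\mathcal C^\infty$ data.

**Theorem 5.1.** *For $S\subset\mathbb R^n$ and $\lambda>0$, the following properties are equivalent:*

(a) *$S=S^1(P_\lambda)$ for a convex function $f=g\circ F$, where $F$ is $\mathcal C^\infty$, $g$ is proper, convex and piecewise linear-quadratic, and (CQ) holds throughout $\operatorname{dom}f$;*

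(b) *$S$ is empty or the closure of a $\mathcal C^\infty$ hypersurface.*

*In (a) one can always take $g(u_1,u_2)=(\max\{u_1,0\})^2+u_2$ and arrange that $P_\lambda$ is $\mathcal C^\infty$ outside $S$.*

**Proof.** Theorem 4.3 and Example 2.2 show that (a) implies (b). For the converse we may suppose $S\ne\emptyset$. Write $S'=(1+\lambda)^{-1}S=\operatorname{cl}H$ with $H$ a $\mathcal C^\infty$ hypersurface. Being locally closed, $H$ is relatively open in $S'$. Let $x^1,x^2,\dots$ be a dense sequence in $H$.

We select open balls $U_j$ inductively, skipping the index $j$ if $x^j$ lies in a ball already selected. Otherwise we take $U_j$ with center $x^j$ and radius at most $1/j$, such that

- its closure misses the closures of the earlier balls,
- its boundary contains no point of the sequence, and
- on a neighborhood of its closure, $S'$ is the zero set of a $\mathcal C^\infty$ function $\gamma_j$ with $\nabla\gamma_j\ne0$.

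The second requirement, which excludes only countably many radii, is what makes the first achievable at later steps. Every $x^j$ ends up in one of the balls.

Let $\theta_j\ge0$ be a $\mathcal C^\infty$ function that is positive exactly on $U_j$, and let $h=\sum_j\tau_j\theta_j\gamma_j$. The numbers $\tau_j>0$ are taken so small that the series converges uniformly with all its derivatives, $|h|\le\frac12$, and $\|\nabla^2h\|\le1$. Define

$$\varphi(x)=(\max\{h(x),0\})^2=\max_{0\le y\le1/2}\{2yh(x)-y^2\},\qquad f(x)=\varphi(x)+\tfrac12|x|^2.$$

The second expression for $\varphi$ shows that $f$ is convex. It has the required form with $F(x)=(h(x),\frac12|x|^2)$, and (CQ) is trivial because $g$ is finite. The mapping $P_\lambda$ is the inverse of the locally Lipschitz homeomorphism

$$\Theta(x)=(1+\lambda)x+\lambda\nabla\varphi(x).\tag{5.1}$$

Since $h=0$ on $S'$, we have $\Theta(S')=S$.

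Near a point outside $S'$ only finitely many balls are present, and the corresponding $\gamma_j$ do not change sign. Hence $\varphi$ is $\mathcal C^\infty$ there. The matrix $\nabla\Theta$ is positive definite by convexity, so $P_\lambda$ is $\mathcal C^\infty$ outside $S$.

At $x^j$ we have $h=0$ and $\nabla h\ne0$, so $\Theta$ is not differentiable. Then $P_\lambda$ is not differentiable at $\Theta(x^j)$. Otherwise its Jacobian there would be nonsingular, by the Lipschitz continuity of $\Theta$, and $\Theta$ would be differentiable at $x^j$. Since the points $\Theta(x^j)$ are dense in $S$, we get $S^1(P_\lambda)=S$. □

A set as in (b) can have positive Lebesgue measure. On the line, for instance, one can take the closure of the set of midpoints of the gaps in a Cantor set of positive measure. The folds can also come to an end, as when $S$ is a closed half of a hyperplane. The latter is impossible in the polyhedral format of [11].

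**Theorem 5.2.** *Let $s$ be a stable solution mapping on $O$ with $d=0$ and $g$ polyhedral, for instance a proximal mapping as in Example 2.2. Then $k(z)=\dim\partial f(s(z))$ is locally constant on $O\setminus S^1$. Every fold point of $S^1$ lies in $B$, and $k$ changes by exactly one across the fold.*

*Consequently, $S^1$ is the common boundary in $O$ of the two open subsets of $O\setminus S^1$ on which $k$ is even and odd, and $U\setminus S^1$ is disconnected for every open set $U\subset O$ that meets $S^1$.*

**Proof.** By Lemma 3.1, $\nabla s$ has rank $n-k$ on $O\setminus S^1$, and its nonzero singular values are locally bounded away from zero, even near points of $S^1$. The rank is therefore preserved under limits. Thus $k$ is locally constant on $O\setminus S^1$, and on the two sides of a fold point $\bar z$ it takes the values $k_\pm=\dim\ker G_\pm$, where $G_\pm=G_\pm(\bar z)$.

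Let $\zeta=\nabla\gamma(\bar z)$. By (4.1), the directional derivative $\Delta(e)$ of $s$ at $\bar z$ equals $G_\pm e$ when $\pm\langle\zeta,e\rangle\ge0$. Since $G_+\ne G_-$, the mapping $\Delta$ is not odd.

Put $\bar x=s(\bar z)$ and $\bar v=\bar z-\Phi(\bar x)$. According to [11, Thm. 3.2], the second epi-derivative $f''_{\bar x,\bar v}$ is a maximum of quadratic forms plus the indicator of $N_{\partial f(\bar x)}(\bar v)$, and the tangent cone to $\operatorname{gph}\partial f$ at $(\bar x,\bar v)$ is the graph of $\partial(\frac12f''_{\bar x,\bar v})$. If $\bar v\in\operatorname{ri}\partial f(\bar x)$, then $f''_{\bar x,\bar v}$ is even and this tangent cone is symmetric about the origin. The graph of $\Delta$ is its image under $(\xi,\eta)\mapsto(\nabla\Phi(\bar x)\xi+\eta,\xi)$, so $\Delta$ would be odd. Hence $\bar z\in B$.

By Lemma 3.1, the set $C=\{e\mid\Delta(e)=0\}$ is therefore a convex cone that is not a subspace. The kernels of $G_+$ and $G_-$ meet $\zeta^\perp$ in the same subspace $V$, so each $k_\pm$ is $\dim V$ or $\dim V+1$.

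If both were $\dim V$, we would have $C=V$. If both were $\dim V+1$, there would be $e_\pm\in\ker G_\pm$ with $\langle\zeta,e_\pm\rangle=\pm1$ and

$$C=(V+\mathbb R_+e_+)\cup(V+\mathbb R_+e_-).$$

Convexity would give $e_++e_-\in C\cap\zeta^\perp=V$, and $C$ would again be a subspace. Thus $|k_+-k_-|=1$.

Each fold point is consequently a boundary point of both the even set and the odd set. By Theorem 4.3, so is each point of $S^1$. These two open sets partition $O\setminus S^1$, which gives the remaining assertions. □

According to this theorem, a differentiable maximum of finitely many $\mathcal C^2$ functions produces no folds. That may seem to conflict with [11, Example 4.11]. However, the function considered there is $|x_1^3x_2^2|=|x_1|^3x_2^2$, which is in fact $\mathcal C^2$, contrary to what is asserted in that example.

Finally, the restrictions in Theorem 4.3 other than nowhere density disappear with the simplest curved model function.

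**Theorem 5.3.** *Let $g(u)=(u_1^2+u_2^2)^{1/2}+u_3$ and $\lambda>0$. For every closed, nowhere dense set $S\subset\mathbb R^n$ there is a $\mathcal C^\infty$ mapping $F$ such that $f=g\circ F$ is convex, $P_\lambda$ is differentiable everywhere and $\mathcal C^\infty$ outside $S$, and $S^1(P_\lambda)=S$.*

**Proof.** We may suppose that $S'=(1+\lambda)^{-1}S$ is nonempty. Choose distinct points $x^j\notin S'$ whose set of cluster points is $S'$. Surround them by disjoint closed balls that miss $S'$, and take $\mathcal C^\infty$ functions $\theta_j$ supported in these balls with $\theta_j(x^j)=1$. Take also nonnegative $\mathcal C^\infty$ functions $\psi_l$ with compact supports in $\mathbb R^n\setminus S'$, such that the sets $\{\psi_l>0\}$ cover $\mathbb R^n\setminus S'$. Define

$$a(x)=\sum_j\tau_j\theta_j(x)(x_1-x_1^j),\qquad b(x)=\sum_lc_l\psi_l(x).$$

We choose first the $\tau_j>0$ and then the $c_l>0$ so small that both series converge uniformly with all derivatives, both Hessians have norm at most $\frac12$, and $b(x^j)\le\tau_j^2$ for all $j$. The last requirement can be met because the support of each $\psi_l$ contains only finitely many $x^j$. The functions $a$ and $b$ vanish on $S'$ with all their derivatives, and $b>0$ elsewhere.

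Let $F(x)=(a(x),b(x),\frac12|x|^2)$, so that $f=\varphi+\frac12|\cdot|^2$ for

$$\varphi=(a^2+b^2)^{1/2}=\max_{|y|\le1}\{y_1a+y_2b\}.$$

Then $f$ is convex and differentiable, and it is $\mathcal C^\infty$ outside $S'$. Again $P_\lambda$ is the inverse of the mapping $\Theta$ in (5.1), we have $\Theta(S')=S$, and $P_\lambda$ is $\mathcal C^\infty$ outside $S$.

From $|\nabla\varphi|\le|\nabla a|+|\nabla b|$ we see that $\nabla\varphi$ has derivative zero at every point of $S'$. Hence $P_\lambda$ is differentiable at every point of $S$, its Jacobian there being $(1+\lambda)^{-1}$ times the identity. On the other hand, $a(x^j)=0$, so

$$\frac{\partial^2\varphi}{\partial x_1^2}(x^j)=\frac{\partial^2b}{\partial x_1^2}(x^j)+\frac{\tau_j^2}{b(x^j)}\ge\frac12.$$

No subsequence of the matrices $\nabla P_\lambda(\Theta(x^j))=\nabla\Theta(x^j)^{-1}$ can therefore converge to that Jacobian. Since the points $\Theta(x^j)$ cluster at every point of $S$, the mapping $\nabla P_\lambda$ is discontinuous throughout $S$. □
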